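# The degrees of power law simple graphs: a double power law and the sharp range of independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized random graph with truncated Bertoin–Fujita–Roynette–Yor (BFRY) weights. Lee et al. (2017) proved that the limiting degree distribution of this graph is a power law with exponent $1+\alpha$, and that any fixed number of degrees are asymptotically independent. Under the same assumptions, we determine how far each conclusion extends. The degree probabilities satisfy a uniform asymptotic formula in which the exponent crosses over from $1+\alpha$ to $2$. For a growing number of degrees, we give a necessary and sufficient condition for asymptotic independence in total variation. The resulting threshold has four regimes and is not monotone in the truncation level. Finally, the entire degree sequence is asymptotically an i.i.d. sample conditioned on an even sum if and only if the truncation level is $o(n^{4/(5+4\alpha)})$.

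## 1. Introduction

A random graph used as a model for network data is often judged by its degrees. Lee et al. (2017) proposed a model for simple graphs in which a discount parameter $\alpha\in(0,1)$ sets the power law exponent and a truncation level $C_n$ sets the sparsity. Their main theorem identifies the limit of the probability that a node has degree $k$, for fixed $k$. It also shows that $m$ degrees are asymptotically independent, for fixed $m$.

An analysis of a large network, however, involves degrees that grow with the number of nodes $n$, and it uses many degrees at once. We therefore let both $k$ and $m$ depend on $n$. The model then has a characteristic scale $N\asymp n/C_n^\alpha$, which is the order of the number of nodes whose weight is comparable to $C_n$. The exponent $1+\alpha$ describes degrees well below $N$, and the exponent $2$ describes degrees well above $N$.

The same $N$ nodes act as a common random environment for the rest of the graph. Our main contribution is to find the exact order of the number of degrees needed to detect that environment. For example, under the choice $C_n=n$ suggested by Lee et al., $m$ degrees are asymptotically independent if and only if
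$$m=o\big(n^{\min\{(1+\alpha)/2,\;1-\alpha^2\}}\big).$$

## 2. Simple graphs with truncated BFRY weights

Fix $\alpha\in(0,1)$, and let $C=C_n$ satisfy
$$C_n\to\infty,\qquad C_n^\alpha/n\to0. \tag{1}$$
Let $W,W_1,\dots,W_n$ be i.i.d. with density
$$f(w)=\kappa_n\,w^{-1-\alpha}(1-e^{-w})\,\mathbf 1_{\{0<w\le C\}}. \tag{2}$$
The normalizing constant $\kappa_n$ converges to $\kappa:=\alpha/\Gamma(1-\alpha)$. Put $L:=\sum_iW_i$. Given the weights, link each pair $i<j$ independently with probability $W_iW_j/(L+W_iW_j)$. Write $D_i$ for the degree of node $i$ and $P_m$ for the law of $(D_1,\dots,D_m)$. These laws average over both the weights and the links.

Lee et al. (2017, Thm. 3.1 and its proof) show that, for fixed $k$,
$$\mathbb P\{D_i=k\}\to\pi_k:=\kappa\,\frac{\Gamma(k-\alpha)}{k!}\,(1-2^{\alpha-k}).$$
Here $\pi$ is the Poisson mixture over the untruncated BFRY law, and $\pi_k\sim\kappa k^{-1-\alpha}$. They also prove that $D_1,\dots,D_m$ are asymptotically independent for fixed $m$.

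## 3. Sharp asymptotics for the degrees

Define
$$\ell:=n\,\mathbb EW,\qquad N:=\frac{\ell}{C}\sim\frac{\kappa}{1-\alpha}\,\frac{n}{C^{\alpha}},\qquad R:=\min\{C,N\},$$
and
$$m^*:=\min\Big\{N^{1+\alpha},\ \frac{nN^2}{R^{5/2}}\Big\}. \tag{3}$$
All four quantities tend to infinity by (1). The crossover in the degree distribution is described by
$$\Lambda(x):=(1-\alpha)\int_0^1\frac{x\,u^{-\alpha}}{1+xu}\,du,\qquad \Phi(\Lambda(x)):=\frac{(\Lambda(x)/x)^{1+\alpha}}{\Lambda'(x)},\qquad\Phi(0):=1.$$
Since $\Lambda$ is an increasing bijection of $(0,\infty)$, this defines $\Phi$ on $[0,\infty)$. Our result is the following.

**Theorem 3.1.** *Assume (1) and (2). The following hold as $n\to\infty$.*

1. *For every $\varepsilon\in(0,1)$, uniformly over integers $0\le k\le(1-\varepsilon)N\Lambda(C/N)$,*
$$\mathbb P\{D_i=k\}=(1+o(1))\,\pi_k\,\Phi(k/N).$$
2. *For every sequence $1\le m=m_n\le n$,*
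$$d_{TV}(P_m,P_1^{\otimes m})\to0\quad\Longleftrightarrow\quad m=o(m^*)\ \text{ and }\ n-m\to\infty.$$
3. *Let $P^{\rm even}$ be $P_1^{\otimes n}$ conditioned on an even coordinate sum. Then*
$$d_{TV}(P_n,P^{\rm even})\to0\quad\Longleftrightarrow\quad C_n=o\big(n^{4/(5+4\alpha)}\big).$$

The proof is in the supplementary material. Taking $k$ and $m$ fixed recovers the theorem of Lee et al.

### 3.1. The double power law

A node of maximal weight has expected degree approximately $N\Lambda(C/N)$, so statement 1 reaches any fixed fraction of that value. Expanding $\Lambda$ at zero and at infinity gives
$$\Phi(y)=1+\frac{(1-\alpha)^2}{2-\alpha}\,y+O(y^2)\quad(y\to0),\qquad \Phi(y)\sim\frac{(1-\alpha)\pi}{\alpha\sin\pi\alpha}\,y^{\alpha-1}\quad(y\to\infty).$$
Within the range of statement 1, we therefore have
$$\mathbb P\{D_i=k\}\sim\begin{cases}\kappa\,k^{-1-\alpha},&1\ll k\ll N,\\[2pt](1-\alpha)\Gamma(\alpha)\,N^{1-\alpha}\,k^{-2},&k\gg N.\end{cases}$$
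The second regime is present when $C_n\gg n^{1/(1+\alpha)}$, and in particular when $C_n=n$.

### 3.2. Independence and the sparsity parameter

For $C_n=n^\beta$ with $0<\beta<1/\alpha$, statement 2 takes the following form.

| Range of $\beta$ | $m$ degrees are asymptotically independent if and only if |
|---|---|
| $0<\beta<\frac4{5+4\alpha}$ | $n-m\to\infty$ |
| $\frac4{5+4\alpha}\le\beta\le\frac1{1+\alpha}$ | $m=o(n^{3-(2\alpha+5/2)\beta})$ |
| $\frac1{1+\alpha}\le\beta\le\frac{1+2\alpha}{\alpha(3+2\alpha)}$ | $m=o(n^{(1+\alpha\beta)/2})$ |
| $\frac{1+2\alpha}{\alpha(3+2\alpha)}\le\beta<\frac1\alpha$ | $m=o(n^{(1+\alpha)(1-\alpha\beta)})$ |

As $\beta$ grows, the exponent decreases, increases, and then decreases again. The two terms in (3) come from two different tests for dependence. The first test uses degrees of order $N$, and the second uses the largest degrees.

Statement 3 also describes the whole graph. Conditioned on its degrees, a generalized random graph is uniform among the simple graphs with those degrees (Britton et al., 2006). Consider drawing a sequence from $P^{\rm even}$ and then a uniform simple graph with that degree sequence, declaring failure if none exists. This procedure is within $o(1)$ of the BFRY graph in total variation exactly when $C_n=o(n^{4/(5+4\alpha)})$.

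## 4. Related work

Mixed Poisson limits for a fixed number of degrees in generalized random graphs go back to Britton et al. (2006); see also van der Hofstad (2017, Ch. 6). The closest result to ours is Theorem 3.1 of Lee et al. (2017). For deterministic link probabilities, Lin & Reinert (2012) approximate the joint law of degree counts. We know of no earlier result that determines the range of independence for the model of Section 2.

The appearance of the exponent $2$ for infinite-mean weights is known. It occurs in Britton et al. (2006, Thm. 3.2) under a different normalization, and Flegel & Sokolov (2013) derive it for large degrees in a fitness model with merged multiple edges. Avena et al. (2026) and Andreis et al. (2026) prove it for the limiting degree in related models with untruncated Pareto weights. Avena et al. also show that two degrees remain dependent in their model. These rigorous results concern scalings in which the analogue of $N$ stays bounded. Statement 1 adds a local formula that is uniform through the crossover, however slowly $N$ diverges.

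For Erdős–Rényi graphs, McKay & Wormald (1997) and Liebenau & Wormald (2024) approximate the degree sequence by independent binomials with a common random parameter, conditioned on an even sum. The form of our Lemma A.6 is modelled on their approximation, although we prove it by interpolation and do not enumerate graphs. Three further tools are borrowed. Lemma A.4 is an identity of Stein–Chen type, our bound for order statistics follows Bobkov & Ledoux (2019), and the change of variables in Lemma A.7 is in the spirit of Ramer (1974).

## 5. Future work

It would be interesting to find the limiting total variation distance when $m/m^*$ converges to a positive constant. Statement 1 also leaves open the degree probabilities in the window $k\sim N\Lambda(C/N)$.

---

# Supplementary Material

## A. Proofs

Throughout, $n$ is large, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. We write $\bar Y$ for a centered version of $Y$, and $\Delta_i$ for the forward difference in coordinate $i$.

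Let $H(P,Q):=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. We have $d_{TV}\le H$ and $H^2\le\mathrm{KL}$. Moreover, $H^2$ is jointly convex, subadditive over products, and does not increase under Markov kernels.

Define
$$\phi(r):=\frac r{1+r},\qquad v(r):=r\phi'(r)=\frac r{(1+r)^2},\qquad\lambda(w):=n\,\mathbb E\,\phi(wW/\ell),$$
$$\omega(w):=\min\{1,w/N\},\qquad\delta(w):=\omega(w)N^{-1/2}+\ell^{-1/2}.$$
Multiplying $r$ by $e^t$ changes $\phi(r)$ and $v(r)$ by a factor of at most $e^{|t|}$. Also, $\mathbb E\,\omega(W)\lesssim N^{-\alpha}$.

For a real number $B$, put
$$r_{ij}:=e^B\frac{W_iW_j}L,\quad p_{ij}:=\phi(r_{ij}),\quad v_{ij}:=v(r_{ij}),\quad\lambda_i:=\sum_{j\ne i}p_{ij},\quad\sigma_i^2:=\sum_{j\ne i}v_{ij}.$$
We take $B=0$ unless stated otherwise. Let $\nu_i$ be the law of a sum of independent Bernoulli variables with parameters $(p_{ij})_{j\ne i}$. In the *decoupled model*, the $D_i$ are independent given the weights, with laws $\nu_i$. Write $P_m^B$ for the law of the first $m$ of them, and note that $P_1^0=P_1$.

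The proof of the theorem rests on eight lemmas. The first describes the expected degrees.

**Lemma A.1.** *Uniformly in $0<w\le2C$, we have $\lambda(w)\sim N\Lambda(w/N)$ and $\lambda'(w)\sim\Lambda'(w/N)$. Consequently $\lambda(2C)=o(n)$,*
$$\lambda(w)\asymp w\lambda'(w)\asymp N\min\{w/N,(w/N)^\alpha\}\ge N\omega(w), \tag{4}$$
*and*
$$\phi(ws/\ell)\lesssim\frac{\lambda(w)}N\Big(\frac sC\Big)^\alpha\qquad(0<s\le C). \tag{5}$$

*Proof.* With $x=w/N$,
$$\lambda(w)=n\kappa_nC^{-\alpha}\int_0^1\phi(xu)\,u^{-1-\alpha}(1-e^{-Cu})\,du,$$
and $w\lambda'(w)$ is the same expression with $v$ in place of $\phi$. Without the factor $1-e^{-Cu}$, both integrals have order $\min\{x,x^\alpha\}$. That factor changes them by $O(xC^{\alpha-1})$, which is a relative error $O(R^{\alpha-1})$. This proves the asymptotics, (4), and $\lambda(2C)\lesssim nN^{-\alpha}$. The bound (5) follows from $\phi(r)\le\min\{r,r^\alpha\}$. ∎

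A single random variable controls the fluctuations of the weights. Let $J(s):=\#\{j:W_j>s\}$, and define
$$\Xi:=1+N^{-1/2}\int_0^C|\bar J(s)|\Big(\frac sC\Big)^\alpha\frac{ds}s,\qquad\mathcal G_0:=\{\Xi\le N^{1/30}\}.$$
If $g(0)=0$ and $|sg'(s)|\le b(s/C)^\alpha$ on $(0,C]$, then
$$\Big|\sum_jg(W_j)-n\mathbb Eg(W)\Big|=\Big|\int_0^Cg'(s)\bar J(s)\,ds\Big|\le b\sqrt N\,\Xi. \tag{6}$$
We also set
$$\zeta_w(s):=\phi(ws/\ell)-w\lambda'(w)s/\ell,\qquad Z(w):=\sum_j\zeta_w(W_j)-n\mathbb E\zeta_w(W).$$
By (5) and (6),
$$|L/\ell-1|\le\Xi/\sqrt N,\qquad|Z(w)|+|wZ'(w)|\lesssim\lambda(w)\,\Xi/\sqrt N. \tag{7}$$

**Lemma A.2.** *Fix $K>0$ and write $w=W_i$.*

1. *$\mathbb E[e^{K\Xi}\mid W_i]\lesssim1$. In particular, $\mathbb P(\mathcal G_0^c)$ is negligible.*
2. *If $|B|\le K\ell^{-1/2}$, then on $\mathcal G_0$ both $\lambda_i/\lambda(w)$ and $\sigma_i^2/(w\lambda'(w))$ equal $1+O(\Xi\,\delta(w))$.*
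3. *If $|B|\le N^{-4/5}$, then on $\mathcal G_0$ we have $\lambda_i=\lambda(w)+Z(w)+O(\lambda(w)N^{-4/5})$.*

*Proof.* The variable $J(s)$ is binomial with mean $O(b_s^2)$, where $b_s:=\sqrt N(C/s)^{\alpha/2}\ge1$. Hence every exponential moment of $|\bar J(s)|/b_s$ is bounded uniformly in $s$ and $n$. Apply Jensen's inequality to the finite measure $(s/C)^{\alpha/2}ds/s$. Since changing one weight changes $\Xi$ by $O(N^{-1/2})$, statement 1 follows.

For $w>N$, statement 2 follows from (5)–(7), because the omitted term $j=i$ is at most $1\lesssim\lambda(w)/N$. For $w\le N$ we may take $B=0$, at a relative cost $O(\ell^{-1/2})$. Write $\phi(r)$, or $v(r)$, as $r-\psi(r)$, where $|\psi(r)|+|r\psi'(r)|\lesssim r^2$. The linear terms sum to $w(1-w/L)=w(1+O(\ell^{-1/2}))$, since $w^2\le\ell$. By (6) and (7),
$$\sum_{j\ne i}\psi(wW_j/L)=n\mathbb E\psi(wW/\ell)+O\big(\omega(w)^2\sqrt N\,\Xi\big).$$
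As $\omega(w)^2\sqrt N=w\,\omega(w)/\sqrt N$, this proves statement 2.

For statement 3, Taylor's formula gives
$$\sum_j\phi(wW_j/L)=\sum_j\phi(wW_j/\ell)-(L/\ell-1)\sum_jv(wW_j/\ell)+O(\lambda(w)\Xi^2/N).$$
The sum involving $v$ is $w\lambda'(w)+O(\lambda(w)\Xi/\sqrt N)$. Removing the term $j=i$ and inserting $e^B$ costs $O(\lambda(w)(N^{-1}+|B|))$. ∎

The next two lemmas concern sums of Bernoulli variables. The first improves the product bound for the Hellinger distance when the means agree.

**Lemma A.3.** *Let $\nu,\nu'$ be the laws of finite sums of independent Bernoulli variables with parameters $(p_j)$ and $(p_j')$ in $(0,1)$, all at most $p_*$. If the means are equal and both variances are at least $s^2$, then*
$$H^2(\nu,\nu')\lesssim\frac{p_*^2}{s^2}\sum_jH^2(\mathrm{Ber}(p_j),\mathrm{Ber}(p_j')).$$

*Proof.* Interpolate the parameters linearly in $t\in[0,1]$. At time $t$, write $Y=\sum X_j$, $v_j=p_j(1-p_j)$ and $\sigma^2=\sum v_j$. Then $\sum\dot p_j=0$, and $\sigma^2\ge s^2$ by concavity. For $j\ne l$ and any function $g$,
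$$\mathbb E\Delta g(Y-X_j)-\mathbb E\Delta g(Y-X_l)=(p_l-p_j)\,\mathbb E\Delta^2g(Y-X_j-X_l)=\frac{p_l-p_j}{v_jv_l}\,\mathbb E[g(Y)\bar X_j\bar X_l].$$
Multiplying by $\dot p_jv_l/\sigma^2$ and summing gives
$$\frac d{dt}\mathbb Eg(Y)=\mathbb E\Big[g(Y)\,\sigma^{-2}\sum_{j\ne l}\frac{\dot p_j}{v_j}(p_l-p_j)\bar X_j\bar X_l\Big].$$
By orthogonality, the Fisher information of $Y$ therefore satisfies
$$I(t)\le\frac{2p_*^2}{s^2}\sum_j\frac{\dot p_j^2}{v_j}\le\frac{4p_*^2}{s^2\min\{t,1-t\}}\sum_jH^2(\mathrm{Ber}(p_j(0)),\mathrm{Ber}(p_j(1))).$$
The last step uses $1/v_j=1/p_j+1/(1-p_j)$. The claim follows from $H(\nu,\nu')\le\frac12\int_0^1\sqrt{I(t)}\,dt$. ∎

**Lemma A.4.** *Let $Y=\sum X_j$ be a sum of independent Bernoulli variables with variance $\sigma^2$ and parameters $p_j\le p_*\le\min\{1,\sigma^2\}$. There is a centered function $S$ of $(X_j)$, with $\mathbb E|S|\le2$, such that for every bounded $g$,*
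$$|\mathbb E\Delta g(Y)-\mathbb E[g(Y)S]|\le2e^{-\sigma^2/(8p_*)}\|g\|_\infty,\qquad\|S-\bar Y/\sigma^2\|_2\lesssim\frac{p_*+p_*/\sigma^2}{\sigma}.$$
*In particular, $\|S\|_2\lesssim1/\sigma$.*

*Proof.* Put $V=\sum p_j(1-X_j)$ and $A=\sum(1-p_j)X_j$, both of which have mean $\sigma^2$. Let $\chi(x)=1/\max\{x,\sigma^2/2\}$ and
$$U=\sum_j(1-p_j)X_j\,\chi(V+p_j),\qquad S=U-\mathbb EU.$$
Flipping $X_j$ in the $j$-th term shows that $\mathbb E[g(Y)U]=\mathbb E[g(Y+1)V\chi(V)]$. The factor $V\chi(V)$ lies in $[0,1]$, and it equals $1$ unless $V<\sigma^2/2$. Chernoff's bound gives the first inequality, and $\mathbb EU\le1$ gives $\mathbb E|S|\le2$.

Next, $|U-A/\sigma^2|\le4\sigma^{-4}A(|\bar V|+p_*)$. We have $\mathbb EA^4\lesssim\sigma^8+\sigma^2$ and $\mathbb E\bar V^4\lesssim p_*^4(\sigma^4+\sigma^2)$. Cauchy–Schwarz therefore gives $\|U-A/\sigma^2\|_2\lesssim p_*(\sigma^{-1}+\sigma^{-3})$. Centering and using $\|\bar A-\bar Y\|_2\le p_*\sigma$ completes the proof. ∎

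For independent sums $Y_i$ as in Lemma A.4 and $|h|\le1$, applying the lemma in two coordinates gives
$$\mathbb E\,\Delta_i\Delta_jh(Y)=\mathbb E[h(Y)S_iS_j]+\text{error}\qquad(i\ne j). \tag{8}$$
The error is at most a constant times the sum of the two exponential terms. Products $S_iS_j$ belonging to different pairs are orthogonal.

We now compare the graph with the decoupled model. Given the weights, let each pair $\{i,j\}$ independently add a vector to $(D_i,D_j)$, with law
$$\mathbb P\{(1,1)\}=p_{ij}-\theta v_{ij},\qquad\mathbb P\{(1,0)\}=\mathbb P\{(0,1)\}=yv_{ij}, \tag{9}$$
and the remaining mass at $(0,0)$. The choice $\theta=y=0$ gives the graph, and $\theta=y=1$ gives the decoupled model. For $|h|\le1$, let $F(\theta,y)$ be the expectation of $h(D)$ given the weights. Then
$$(\partial_\theta+\partial_y)F=-\sum_{i<j}v_{ij}\,\mathbb E\,\Delta_i\Delta_jh(D^{ij}), \tag{10}$$
where $D^{ij}$ omits the contribution of $\{i,j\}$.

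**Lemma A.5.** *If $m=o(n)$ and $m=O(N^{1+\alpha})$, then $d_{TV}(P_m,P_m^0)\to0$.*

*Proof.* Let $h$ depend on the first $m$ coordinates, and take $y=\theta$. For $i\le m$, let $Y_i$ be the contribution to $D_i$ from pairs $\{i,j\}$ with $j>m$. Given the weights, the $Y_i$ are independent of each other and of the pairs inside $\{1,\dots,m\}$.

Given $W_i$, the sum $\sum_{j>m}v(W_iW_j/\ell)$ has independent terms at most $\omega(W_i)$ and mean $\gtrsim N\omega(W_i)$. By Chernoff's bound, outside a set of weights of negligible probability, $\mathcal G_0$ holds and $\operatorname{Var}Y_i\gtrsim N\omega(W_i)$ for every $i\le m$. Fix such weights. Since $p_{ij}\lesssim\omega(W_i)$, the error in (8) is $O(e^{-cN})$.

Let $E_{ij}$ be the event that $\{i,j\}$ contributes $(0,0)$, and put $c_{ij}=v_{ij}\mathbf 1_{E_{ij}}/\mathbb P(E_{ij})$. The term indexed by $\{i,j\}$ in (10) is $\mathbb E[c_{ij}\Delta_i\Delta_jh(D)]$. Since $\mathbb P(E_{ij})\ge(1-p_{ij})^2$, we have $\mathbb Ec_{ij}^2\le p_{ij}^2$. Conditioning on the internal pairs and using (8) gives
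$$\Big|\frac d{d\theta}F(\theta,\theta)\Big|\lesssim\Bigg(\sum_{i<j\le m}\frac{\min\{1,W_iW_j/\ell\}^2}{N^2\omega(W_i)\omega(W_j)}\Bigg)^{1/2}+m^2e^{-cN}.$$

It remains to show that the expectation of the sum tends to zero. By passing to subsequences, we may assume that $C=O(N)$ or $C/N\to\infty$. In the first case the expectation is $O(m^2/n^2)$. In the second, it is at most a constant times
$$\frac{m^2}{N^{2+2\alpha}}\int_0^{C/N}\!\!\int_0^{C/N}\frac{\min\{1,xzN/C\}^2}{\min\{1,x\}\min\{1,z\}}\,\frac{dx\,dz}{(xz)^{1+\alpha}}.$$
On this domain, $\min\{1,xzN/C\}\le\min\{1,x\}\min\{1,z\}$. The integral thus tends to zero by dominated convergence. ∎

When $m$ is comparable to $n$, the comparison must account for parity and for the variance of the total degree. Let $\widetilde P_m$ be the mixture of $P_m^B$ over $B\sim\mathcal N(0,1/\ell)$.

**Lemma A.6.** *Suppose $C=O(N^{4/5})$. Uniformly over functions $|h|\le1$ that vanish on sequences with odd sum,*
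$$P_nh=2\widetilde P_nh+o(1).$$
*Moreover, $d_{TV}(P_m,\widetilde P_m)\to0$ whenever $n-m\to\infty$.*

*Proof.* Put $\epsilon=N^{-1/10}$, $M=\log N$ and $\theta_0=M/\ell$. Fix weights in $\mathcal G_0$. Then $n,\ell\lesssim N^2$, and
$$p_{ij}\lesssim\frac{W_i}N\lesssim\epsilon^2,\qquad v_{ij}=(1+O(\epsilon))\frac{W_iW_j}\ell,\qquad\sum_{j\ne i}v_{ij}=(1+O(\epsilon))W_i.$$

*Step 1: an approximate heat equation.* We claim that, for $\theta_0\le\theta\le1$ and $\theta/2\le y\le2\theta$,
$$\Big|\Big(\partial_\theta+\partial_y+\frac1{2\ell}\partial_y^2\Big)F\Big|\lesssim\frac{\sqrt\epsilon}{\theta}. \tag{11}$$
Generate (9) in two stages. First declare the pair *full* with probability $p_{ij}-\theta v_{ij}$, *owned by $i$* with probability $\epsilon$, *owned by $j$* with probability $\epsilon$, and *void* otherwise. A full pair contributes $(1,1)$, and a void pair contributes nothing. An owned pair $e$ gives its owner a Bernoulli variable $X_e$ with parameter $q_e=yv_e/\epsilon$. Given the first stage, the totals $Y_i$ received by the owners are independent.

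By Chernoff's bound, outside a first-stage event of probability $O(ne^{-c\epsilon^3N})$, every $i$ satisfies
$$\sum_{e\text{ owned by }i}q_e=(1+O(\epsilon))\,yW_i.$$
All quantities below are polynomially bounded in $N$, so the exceptional event contributes a negligible amount. For $e$ owned by $i$, we have $q_e\lesssim yW_i/(\epsilon N)\lesssim\epsilon$. Thus Lemma A.4 applies given the first stage, with negligible error in (8), and
$$\|S_i-\bar Y_i/(yW_i)\|_2\lesssim\epsilon/\sqrt{yW_i}.$$

Rewrite (10) as in Lemma A.5, now with $c_{ij}=v_{ij}\mathbf 1_{\{\text{void}\}}/\mathbb P\{\text{void}\}$. These coefficients depend only on the first stage, and $\|c_{ij}-W_iW_j/\ell\|_2\lesssim\sqrt\epsilon\,W_iW_j/\ell$. The variables $c_{ij}S_iS_j-\bar Y_i\bar Y_j/(\ell y^2)$ are conditionally orthogonal, with second moments $O(\epsilon W_iW_j/(\ell y)^2)$. Hence
$$(\partial_\theta+\partial_y)F=-\frac1{\ell y^2}\,\mathbb E\Big[h(D)\sum_{i<j}\bar Y_i\bar Y_j\Big]+O(\sqrt\epsilon/y).$$

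On the other hand, differentiating the second stage twice gives
$$\partial_y^2F=\frac1{y^2}\,\mathbb E\Big[h(D)\sum_{e\ne e'}\frac{\bar X_e\bar X_{e'}}{(1-q_e)(1-q_{e'})}\Big].$$
By orthogonality, dropping the denominators changes the sum by $O(\epsilon y\ell)$ in $L^2$. The terms with a common owner have $L^2$ norm $O(y(\sum W_i^2)^{1/2})=O(y\ell/\sqrt N)$. The remaining terms add up to $2\sum_{i<j}\bar Y_i\bar Y_j$. This proves (11).

Let $y_\theta=\theta+\ell^{-1/2}\mathsf b_\theta$, where $\mathsf b$ is a standard Brownian motion. Since $\ell\theta_0\to\infty$, with probability $1-o(1)$ we have $y_\theta\in[\theta/2,2\theta]$ for all $\theta\in[\theta_0,1]$. Set $F=0$ for $y\notin[0,2]$. Itô's formula, stopped on leaving $[\theta/2,2\theta]$, gives
$$|\mathbb EF(1,y_1)-\mathbb EF(\theta_0,y_{\theta_0})|\lesssim\sqrt\epsilon\log\ell+o(1)=o(1).$$

*Step 2: the endpoint $\theta_0$.* Condition on the full pairs at $\theta_0$. The original graph is recovered by linking each remaining pair independently with probability
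$$\frac{\theta_0v_{ij}}{1-p_{ij}+\theta_0v_{ij}}=(1+O(\epsilon))\,\theta_0\frac{W_iW_j}\ell.$$
Under (9) with $\theta=\theta_0$ and $y\le2\theta_0$, each remaining pair instead adds one to a specified endpoint with probability $(1+O(\epsilon))yW_iW_j/\ell$.

In both cases, replace these additions by independent Poisson counts, and add the missing intensity on the full pairs and on the diagonal. By the Bernoulli–Poisson coupling, the expected cost in total variation is $O(M\epsilon)$. Up to this error, $D$ is the degree sequence of the full pairs plus $T$ units placed independently with probabilities $W_i/L$. The number $T$ is independent of the full pairs. Its law is $2\,\mathrm{Poisson}(M/2)$ for the graph and $\mathrm{Poisson}(y\ell)$ under (9).

Now $\ell y_{\theta_0}\sim\mathcal N(M,M)$. Let $\varphi$ be the density of $\mathcal N(M,2M)$. By the local central limit theorem, uniformly for even $t=M+O(\sqrt M)$, the two laws of $T$ give $t$ masses asymptotic to $2\varphi(t)$ and $\varphi(t)$, respectively. Both laws are tight on this scale, and $h(D)=0$ when $T$ is odd. Therefore
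$$F(0,0)=2\,\mathbb EF(\theta_0,y_{\theta_0})+o(1).$$

*Step 3: the endpoint $1$.* Put $B=y_1-1$. Consider a pair whose parameters at $B=0$ are $r,p,v$. In (9), it has mass $p^2$ at $(1,1)$ and mass $(1+B)v$ at each of $(1,0)$ and $(0,1)$. For two independent Bernoulli variables with odds $e^Br$, these masses are $p^2(1+O(|B|))$ and $(1+B)v+O(|B|p^2+B^2p)$. The squared Hellinger distance is $O(B^2p^2+B^4p)$. Its sum over all pairs is $O(B^2\epsilon^2\ell+B^4\ell)$, which tends to zero in probability. This proves the first claim.

For the second claim, let $h$ depend on the first $m$ coordinates, and apply the first claim to $h\cdot(1+(-1)^{\sum_iD_i})/2$. In the decoupled model, given the weights and $B$, the expectation of $h\cdot(-1)^{\sum_iD_i}$ is bounded in absolute value by
$$\prod_{i>m}\prod_{j\ne i}|1-2p_{ij}|.$$
With probability $1-o(1)$, this is at most $\exp(-\sum_{i>m}W_i)$, which tends to zero in probability. ∎

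The next lemma removes the dependence that comes from the shared weights.

**Lemma A.7.** *Suppose $m=o(m^*)$, and that either $m=o(n)$ or $C=o(N)$. For every fixed $K$,*
$$\sup_{|B|\le K\ell^{-1/2}}d_{TV}(P_m^B,P_1^{\otimes m})\to0.$$

*Proof.* Take an independent copy $W_1',\dots,W_n'$ of the weights, with corresponding $\Xi'$ and $\mathcal G_0'$. Let $\nu(\cdot\mid t)$ be the law of the Bernoulli sum that has mean $t$ and odds proportional to $W_1',\dots,W_{n-1}'$. Define the random law
$$Q=\int\nu(\cdot\mid\lambda(w))f(w)\,dw.$$
We will show that, uniformly in $B$,
$$\mathbb E\,H^2(P_k^B,Q^{\otimes k})=o(k/m)\qquad\text{for }k\in\{1,m\}. \tag{12}$$
This suffices, because $H^2(P_m^B,P_1^{\otimes m})\le2H^2(P_m^B,Q^{\otimes m})+2mH^2(Q,P_1^0)$. Since $m\le N^2$, events of negligible probability do not affect (12).

*Step 1: only the conditional means matter.* Condition on $W_i=w$, and work on $\mathcal G_0\cap\mathcal G_0'$. For $|t|\le1$, the Bernoulli sum with odds $e^twW_j'/\ell$ has variance $\asymp\lambda(w)$ by (5) and (6). This variance is the derivative of its mean in $t$. It follows that $\nu_i$ and $\nu(\cdot\mid\lambda_i)$ have odds $e^twW_j/\ell$ and $e^{t'}wW_j'/\ell$, respectively, where $|t|+|t'|\lesssim(\Xi+\Xi')/\sqrt N$.

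Match the two samples of size $n-1$ in increasing order. The Hellinger distance between Bernoulli laws with odds $r$ and $r'$ is at most $|\arctan\sqrt r-\arctan\sqrt{r'}|$. Put $g(s)=\arctan\sqrt{ws/\ell}$, so that $(sg'(s))^2=v(ws/\ell)/4$. Lemma A.3 gives
$$H^2(\nu_i,\nu(\cdot\mid\lambda_i))\lesssim\frac{\omega(w)^2}{\lambda(w)}\Big(\frac{\lambda(w)(\Xi+\Xi')^2}N+\sum_j\big(g(W_{(j)})-g(W'_{(j)})\big)^2\Big).$$

For $U\sim\mathrm{Beta}(a,b)$, the Poincaré inequality states that
$$\operatorname{Var}\psi(U)\le(a+b)^{-1}\,\mathbb E[U(1-U)\psi'(U)^2];$$
see Bobkov & Ledoux (2019). We sum this over the uniform order statistics. The distribution function $F_W$ satisfies $F_W(s)(1-F_W(s))\lesssim sf(s)$, so
$$\sum_j\operatorname{Var}g(W_{(j)})\le\int_0^C\frac{F_W(1-F_W)}f\,(g')^2\,ds\lesssim\int_0^Cv(ws/\ell)\frac{ds}s\le\omega(w).$$
Together with (4) and Lemma A.2, this yields
$$\mathbb E\,H^2(\nu_i,\nu(\cdot\mid\lambda_i))\lesssim N^{-1-\alpha}. \tag{13}$$

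*Step 2: absorbing the means into the weights.* Put $x_j=\log W_j$. Define $\xi_i$ by $\lambda(W_ie^{\xi_i})=\lambda_i$, and let $\tau_i=W_ie^{\xi_i}\lambda'(W_ie^{\xi_i})$. Differentiation in $x_j$ gives
$$\partial_j\xi_i=\frac{v_{ij}-\sigma_i^2W_j/L}{\tau_i}\quad(j\ne i),\qquad\partial_i\xi_i=\frac{\sigma_i^2(1-W_i/L)}{\tau_i}-1.$$
On $\mathcal G_0$, Lemma A.2 shows that $|\xi_i|+|\partial_i\xi_i|\lesssim\Xi\,\delta(W_i)$. If $W_i\le N$, the expansion $v_{ij}=r_{ij}(1+O(\omega(W_i)))$ gives
$$|\partial_j\xi_i|\lesssim\omega(W_i)W_j/\ell\qquad(j\ne i). \tag{14}$$
If $W_i>N$, we instead use $\sum_{j\ne i}v_{ij}^2\le\sigma_i^2$ and $\tau_i\asymp\sigma_i^2\gtrsim N$. Since $\sum_jW_j^2/\ell^2\lesssim1/N$, in both cases
$$\xi_i^2+\sum_j(\partial_j\xi_i)^2\lesssim\Xi^2\delta(W_i)^2\qquad\text{on }\mathcal G_0. \tag{15}$$

We also need $\max_{i\le k}\sum_{j\le k}|\partial_j\xi_i|=o(1)$ on a suitable event $\mathcal G$. If $C=o(N)$, this follows from (14) with $\mathcal G=\mathcal G_0$. If $m=o(n)$, put $\gamma=2m/n+N^{-1/2}$, and let $\mathcal G$ be the part of $\mathcal G_0$ on which
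$$\sum_{j\le k}W_j\le\gamma\ell,\qquad\sum_{j\le k,\,j\ne i}\phi(W_iW_j/\ell)\le\gamma\lambda(W_i)\quad(i\le k).$$
The required bound then follows from the formula for $\partial_j\xi_i$. Chernoff's bound gives $\mathbb P(\mathcal G_0\setminus\mathcal G)\lesssim me^{-c\sqrt N}$.

Fix $W_{k+1},\dots,W_n$, and regard $\xi=(\xi_i)_{i\le k}$ as a function of $x\in(-\infty,\log C]^k$. The bound on the row sums persists within sup-distance $N^{-1/4}$ of $\mathcal G$, because $v_{ij}$, $\sigma_i^2$, $\tau_i$ and $W_j/L$ change there only by factors $1+o(1)$. Moreover, $|\xi_i|=o(N^{-1/4})$ on $\mathcal G$. Thus each $\xi_i$, restricted to $\mathcal G$, is $o(1)$-Lipschitz in the sup norm.

Redefine $\xi_i$ off $\mathcal G$ as its McShane extension, clipped to $[-1,1]$, or as zero if this section of $\mathcal G$ is empty. This preserves the Lipschitz constant, and it preserves the derivatives almost everywhere on $\mathcal G$.

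To respect the truncation, we taper the shift near $\log C$. Put $\eta=R^{-1/2}$, $d_i=\log C-x_i$, and
$$b_i=\xi_i\min\Big\{1,\frac{d_i}{\eta+4|\xi_i|}\Big\},\qquad E_i=\{d_i\le\eta+4|\xi_i|\}.$$
The derivative of $b_i$ in $\xi_i$ is at most $1$ in absolute value, and its derivative in $d_i$ is at most $\min\{1/4,|\xi_i|/\eta\}\mathbf 1_{E_i}$. Hence $b$ is $\frac12$-Lipschitz in the sup norm. Since $|b_i|\le d_i/4$, the map $x\mapsto x+b(x)$ is an injection of $(-\infty,\log C]^k$ into itself.

Each $x_i$ has density proportional to $e^{-u}$, where $u(x)=\alpha x-\log(1-e^{-e^x})$ has bounded first and second derivatives. The change of variables formula gives
$$\mathrm{KL}\big(\mathcal L(x+b)\,\|\,\mathcal L(x)\big)=\mathbb E\Big[\sum_{i\le k}\big(u(x_i+b_i)-u(x_i)\big)-\log\det(I+\nabla b)\Big].$$
The eigenvalues of $\nabla b$ have modulus at most $1/2$. Schur's inequality therefore gives $|\log\det(I+\nabla b)-\operatorname{tr}\nabla b|\le\|\nabla b\|_{HS}^2$. Since $b_i=0$ when $d_i=0$, integration by parts gives $\mathbb E[u'(x_i)b_i]=\mathbb E\,\partial_ib_i$. The first-order terms cancel, and we obtain
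$$\mathrm{KL}\big(\mathcal L(x+b)\,\|\,\mathcal L(x)\big)\lesssim\mathbb E\big[|b|^2+\|\nabla b\|_{HS}^2\big]. \tag{16}$$

*Step 3: collecting the errors.* On $\mathcal G\cap E_i$ we have $d_i\lesssim\Xi\eta$ and $d_i\le1$. Also, $\mathbb P\{d_i\le t\}\lesssim C^{-\alpha}t$ for $t\le1$, and $\Xi$ is within a factor $2$ of a variable independent of $W_i$. Thus $\mathbb E[\Xi^2\mathbf 1_{\mathcal G\cap E_i}]\lesssim C^{-\alpha}\eta$. By (15), the average of (16) over the remaining weights is $O(ke_n)$, where
$$e_n:=N^{-1-\alpha}+\frac1\ell+\frac{C^{-\alpha}\delta(C)^2}\eta\lesssim N^{-1-\alpha}+\frac{R^{5/2}}{nN^2}+o(1/n)=o(1/m).$$

Finally, on $\mathcal G\cap\mathcal G_0'$, the laws $\nu(\cdot\mid\lambda_i)$ and $\nu(\cdot\mid\lambda(W_ie^{b_i}))$ coincide off $E_i$. On $E_i$ their odds differ by a common factor $e^{O(|\xi_i|)}$, so their squared Hellinger distance is at most a constant times
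$$\min\{1,\lambda(W_i)\xi_i^2\}\lesssim\Xi^2\delta(C)^2/\eta^2.$$
Here we used $\lambda(W_i)\le\eta^{-2}$ if $C\le N$, and $\delta(C)\ge\eta$ if $C>N$. The expected cost is again $O(e_n)$.

By this bound and (13), replacing every $\nu_i$, $i\le k$, by $\nu(\cdot\mid\lambda(e^{x_i+b_i}))$ costs $O(ke_n)$ in expected squared Hellinger distance. By (16), replacing $x+b$ by $x$ costs the same order. The resulting law is $Q^{\otimes k}$, which proves (12). ∎

The last lemma shows that the threshold cannot be raised.

**Lemma A.8.** *If $m\le n/2$ is even and $m\asymp m^*$, then $d_{TV}(P_m,P_1^{\otimes m})$ does not tend to zero.*

*Proof.* Suppose that it does. Along a subsequence, either $m=o(n)$ or $m\asymp n$, and in the latter case (3) forces $C=O(N^{4/5})$. By Lemma A.5 or Lemma A.6, we may work in the decoupled model, with $B=0$ or $B\sim\mathcal N(0,1/\ell)$, respectively. Since $m^*\lesssim n$, we have $R\gtrsim N^{4/5}$. Hence the event $\mathcal G_1=\mathcal G_0\cap\{|B|\le N^{-4/5}\}$ has probability $1-o(1)$. Write $\mathbb E_*$ for expectation given the weights and $B$.

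Split $\{1,\dots,m\}$ into equal halves $A_1,A_2$, and let $T_t=\sum_{i\in A_t}g(D_i)$. We will choose $g$, a constant $c_n$ and a scale $s_n$ such that
$$T_t=c_n+M_t+o_{\mathbb P}(s_n),\qquad\|M_t\|_4\lesssim s_n,\qquad\operatorname{Cov}(M_1,M_2)\gtrsim s_n^2. \tag{17}$$
This is a contradiction. Indeed, every subsequential limit of $(M_1,M_2)/s_n$ has independent coordinates by assumption, and the fourth moment bound then forces $\operatorname{Cov}(M_1,M_2)=o(s_n^2)$.

We will use the following consequence of (2). If $|\psi(Cu)|\le bu^\alpha$ on $(0,1]$, then
$$N\inf_c\int_{1/2}^1(\psi(Cu)-c)^2du\lesssim n\operatorname{Var}\psi(W)\lesssim Nb^2. \tag{18}$$
Along a further subsequence, the same term attains the minimum in (3) for every $n$.

*Case 1: $m^*=N^{1+\alpha}$.* Then $C\gtrsim N$ and $N^{1+\alpha}\lesssim n/\sqrt N$. Hence $C/N\to\infty$, $m=o(n)$ and $B=0$. Take
$$g(d)=1-(1-1/N)^d,\qquad G(w)=1-e^{-\lambda(w)/N}\lesssim\omega(w).$$
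By Lemma A.2(3) and (7), on $\mathcal G_1$,
$$\mathbb E_*g(D_i)=1-\prod_{j\ne i}\Big(1-\frac{p_{ij}}N\Big)=G(W_i)+e^{-\lambda(W_i)/N}\frac{Z(W_i)}N+O\big(\omega(W_i)N^{-4/5}\big).$$
Since $m\,\mathbb E\omega(W)\lesssim N$, the errors sum to $O_{\mathbb P}(N^{1/5})$.

Put $\mathsf k(w,s)=N^{-1}e^{-\lambda(w)/N}\zeta_w(s)$, so that $|s\,\partial_s\mathsf k|\lesssim N^{-1}\omega(w)(s/C)^\alpha$. The middle terms sum to
$$\int_0^C\sum_{i\in A_t}\partial_s\mathsf k(W_i,s)\,\bar J(s)\,ds.$$
The inner sum has standard deviation $O(N^{-1/2}(s/C)^\alpha/s)$, and $\|\bar J(s)\|_2\lesssim\sqrt N(C/s)^{\alpha/2}$. Replacing the inner sum by its mean therefore costs $O(1)$ in $L^1$. The result is $\sum_j(\psi(W_j)-\mathbb E\psi(W))$, where $\psi(s)=\frac m2\mathbb E\,\mathsf k(W,s)$.

We have $|\psi(Cu)|\lesssim u^\alpha$. Every $\zeta_w$ is concave, and the weights $w\in[N,2N]$ alone show that $\partial_u^2\psi(Cu)\le-c<0$ on $[1/2,1]$. By (18), $n\operatorname{Var}\psi(W)\asymp N$. The terms with $j\le m$ thus contribute $o_{\mathbb P}(\sqrt N)$. Set $c_n=\frac m2\mathbb EG(W)$ and
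$$M_t=\mathbf 1_{\mathcal G_1}\sum_{i\in A_t}\big(g(D_i)-\mathbb E_*g(D_i)\big)+\sum_{i\in A_t}\big(G(W_i)-\mathbb EG(W)\big)+\sum_{j>m}\big(\psi(W_j)-\mathbb E\psi(W)\big).$$
Rosenthal's inequality, applied conditionally to the first sum, gives $\|M_t\|_4\lesssim\sqrt N$. Only the last sum contributes to the covariance, which is therefore $\asymp N$. This proves (17) with $s_n=\sqrt N$.

*Case 2: $m^*=nN^2/R^{5/2}$.* Put
$$a=\frac{\sqrt R}{\lambda(C)},\qquad\varsigma=\Big(\frac RN\Big)^{3/2},\qquad I=[C(1-N^{-1/3}),C],$$
$$\Psi(w)=n\mathbb E\log\big(1+a\phi(wW/\ell)\big).$$
Then $a\to0$, $a^2\lambda(C)\lesssim1$ and $\Psi(w)=a\lambda(w)+O(1)$. On $I$ we have $w\Psi'(w)\asymp\sqrt R$. Take
$$g(d)=(1+a)^de^{-\Psi(C)},\qquad G(w)=e^{\Psi(w)-\Psi(C)}\mathbf 1_I(w),\qquad\Gamma_t=\sum_{i\in A_t}G(W_i).$$
It follows that
$$\rho:=\mathbb E\Gamma_t\asymp mC^{-\alpha}R^{-1/2}\asymp\varsigma^{-2}\gtrsim1.$$

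On $\mathcal G_1$, Lemma A.2(3) and (7) give $a\lambda_i=a\lambda(W_i)+O(\Xi)$. Hence
$$\mathbb E_*g(D_i)^q\le\exp\{q(\Psi(W_i)-\Psi(C))+O(\Xi)\}\qquad(1\le q\le4). \tag{19}$$
In particular, the nodes with $W_i\notin I$ contribute at most $m\exp(-cN^{1/15})=o(1)$ to $\mathbb E_*T_t$.

Now let $W_i\in I$. The function $\chi=\log(1+a\phi)-a\phi$ satisfies $|\chi(r)|+|r\chi'(r)|\lesssim a^2\phi(r)$. Apply (5)–(7) to $\chi$ and Lemma A.2(3) to $a\phi$. By (7), we also have $|Z(W_i)-Z(C)|\lesssim\lambda(C)N^{-4/5}$. Thus, on $\mathcal G_1$,
$$\log\mathbb E_*g(D_i)=\log G(W_i)+aZ(C)+O\big(\sqrt R\,N^{-4/5}+N^{-7/15}\big). \tag{20}$$
The error is $o(\varsigma)$ because $R\gtrsim N^{4/5}$.

We next estimate the variance of $Z(C)$. Let $x=C/N$ and $b=\lambda(C)\omega(C)/N\asymp\min\{x^2,x^\alpha\}$. Then
$$\zeta_C(Cu)=\phi(xu)-x\lambda'(C)u=O(bu^\alpha).$$
For $x\le1$, this uses $0\le1-\lambda'(C)\le2x$. When $x$ is bounded, the second derivative in $u$ is at most $-cx^2$. When $x$ is large, the function is within $1$ of a linear function whose slope has order $x^\alpha$. In both cases (18) gives $\operatorname{Var}Z(C)\asymp Nb^2$, that is, $\operatorname{Var}(aZ(C))\asymp\varsigma^2$.

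Replace each weight in $I$ by an independent draw from $f$ conditioned on the complement of $I$. Let $Z^\circ$ be the centered sum of $\zeta_C$ over the modified weights. Then $Z^\circ$, $\Gamma_1$ and $\Gamma_2$ are independent, and
$$\operatorname{Var}(Z(C)-Z^\circ)\lesssim b^2n\,\mathbb P\{W\in I\}=o(Nb^2).$$
The variable $aZ^\circ/\varsigma$ is a sum of i.i.d. centered terms of size $O(N^{-1/2})$, with total variance $\asymp1$. It has bounded exponential moments and is asymptotically normal along subsequences. Therefore
$$\|e^{aZ^\circ}-1\|_4\lesssim\varsigma,\qquad\operatorname{Var}e^{aZ^\circ}\asymp\varsigma^2.$$

By (20) and $\rho\varsigma\asymp\sqrt\rho$, we have $T_t=\rho+M_t+o_{\mathbb P}(\sqrt\rho)$, where
$$M_t=\Gamma_te^{aZ^\circ}-\rho+\mathbf 1_{\mathcal G_1}\sum_{i\in A_t,\ W_i\in I}\big(g(D_i)-\mathbb E_*g(D_i)\big).$$
Since $0\le G\le1$, Rosenthal's inequality gives $\|\Gamma_t-\rho\|_4\lesssim\sqrt\rho$. By (19), the last term has conditional fourth moment at most $e^{O(\Xi)}(\Gamma_t^2+\Gamma_t)$. Lemma A.2(1) and Cauchy–Schwarz now give $\|M_t\|_4\lesssim\sqrt\rho$. Finally,
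$$\operatorname{Cov}(M_1,M_2)=\rho^2\operatorname{Var}e^{aZ^\circ}\asymp\rho.$$
This proves (17) with $s_n=\sqrt\rho$. ∎

With these lemmas in hand, we turn to the theorem.

**Proof of Theorem 3.1(1).** It suffices to treat fixed $k$ and sequences $k\to\infty$. Given $W_1=w$, Lemmas A.1 and A.2 show that $\lambda_1\to w$ and $\max_jp_{1j}\to0$ in probability. Hence $D_1$ converges in law to $\pi$, which settles the case of fixed $k$.

Let $k\to\infty$, and put $s_k=\lambda^{-1}(k)\ge k$. By Lemma A.1 and the concavity of $\lambda$, we have $s_k\le(1-\varepsilon/2)C$. By the same lemma, it suffices to prove
$$\mathbb P\{D_1=k\}\sim\frac{\kappa\,s_k^{-1-\alpha}}{\lambda'(s_k)}. \tag{21}$$
The right side is $\gtrsim k^{-2}$ by (4).

Let $L'=\sum_{j\ge2}W_j$, and let $U_2,\dots,U_n$ be independent uniform variables. We may write $D_1=Y_T$, where
$$Y_s=\sum_{j\ge2}\mathbf 1\{U_j\le\phi(sW_j/\ell)\},\qquad T=\frac{\ell W_1}{L'+W_1}.$$
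The process $Y_s$ is increasing in $s$, and $Y_s\sim\mathrm{Bin}(n-1,\lambda(s)/n)$. By (4) and Chernoff's bound,
$$\mathbb P\{D_1=k,\ T\notin[s_k/2,2s_k]\}\le\mathbb P\{Y_{s_k/2}\ge k\}+\mathbb P\{Y_{2s_k}\le k\}\lesssim e^{-ck}.$$
Given $(W_j,U_j)_{j\ge2}$, the density of $\log T$ at $\log s$ is
$$\gamma(s)=\frac{wf(w)}{1-s/\ell},\qquad\text{where }w=\frac{sL'}{\ell-s}.$$
Therefore
$$\mathbb P\{D_1=k\}=\int_{s_k/2}^{2s_k}\mathbb P\{Y_s=k\}\,\mathbb E[\gamma(s)\mid Y_s=k]\,\frac{ds}s+O(e^{-ck}). \tag{22}$$

Condition on $Y_s=k$ and on the set of $k$ indices that it counts. The weights $W_2,\dots,W_n$ are then independent, and the sum of their densities at $z$ is
$$nf(z)\Big[\frac k{\lambda(s)}\,\phi(sz/\ell)+\frac{n-1-k}{n-\lambda(s)}\,(1-\phi(sz/\ell))\Big].$$
The bracket is $\asymp1$ throughout the range of (22), and it is uniformly $1+o(1)$ when $s/s_k\to1$. In the latter case $L'$ has conditional mean $(1+o(1))\ell$ and conditional variance $O(C\ell)=o(\ell^2)$. Since $s$ stays below a fixed fraction of $C$, it follows that $s^\alpha\gamma(s)\to\kappa$ in conditional probability.

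To take expectations, note that $s^\alpha\gamma(s)\lesssim(L'/\ell+1/s)^{-\alpha}$. The inequality $1-e^{-r}\ge\phi(r)$ gives $\mathbb E[e^{-tL'/\ell}\mid Y_s=k]\le e^{-c\lambda(t)}$, and $\lambda(t)\gtrsim t^\alpha$ for $1\le t\le s$. Hence
$$\mathbb E\big[(L'/\ell+1/s)^{-1}\mid Y_s=k\big]\le\int_0^\infty e^{-t/s-c\lambda(t)}dt\le1+\int_1^se^{-c't^\alpha}dt+se^{-c's^\alpha}\lesssim1.$$
As $\alpha<1$, the variables $s^\alpha\gamma(s)$ are uniformly integrable. Thus $s^\alpha\mathbb E[\gamma(s)\mid Y_s=k]$ is bounded in (22), and it tends to $\kappa$ when $s/s_k\to1$.

Finally, substitute $t=\lambda(s)/n$ in (22), so that $ds/s=n\,dt/(s\lambda'(s))$. As a function of $t$, the quantity $n\mathbb P\{Y_s=k\}$ is the $\mathrm{Beta}(k+1,n-k)$ density. This density concentrates on $t=(1+o(1))k/n$, which corresponds to $s=(1+o(1))s_k$. This proves (21). ∎

**Proof of Theorem 3.1(2).** Suppose $m=o(m^*)$ and $n-m\to\infty$. By passing to subsequences, we may assume that $m=o(n)$ or $m\asymp n$. In the first case, apply Lemmas A.5 and A.7. In the second case $n=o(m^*)$, which forces $C=o(N^{4/5})$. We then apply Lemmas A.6 and A.7, using the tightness of $\sqrt\ell\,B$.

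Conversely, suppose $m\gtrsim m^*$ along a subsequence. The distance $d_{TV}(P_m,P_1^{\otimes m})$ is nondecreasing in $m$. We may therefore decrease $m$ until it is even, at most $n/2$, and $\asymp m^*$. Lemma A.8 shows that the distance does not tend to zero.

Suppose instead that $n-m=r$ is constant along a subsequence. The untruncated BFRY law has Laplace transform $(1+t)^\alpha-t^\alpha$, so
$$\mathbb E(-1)^{D_1}\to3^\alpha-2^\alpha\in(0,1). \tag{23}$$
The sum of all the degrees is even, and the last $r$ degrees are asymptotically independent. Therefore
$$\mathbb E(-1)^{D_1+\dots+D_m}=\mathbb E(-1)^{D_{m+1}+\dots+D_n}\to(3^\alpha-2^\alpha)^r>0.$$
Under $P_1^{\otimes m}$, the first expectation tends to zero. Again the distance does not vanish. ∎

**Proof of Theorem 3.1(3).** Since $N\asymp nC^{-\alpha}$, the three conditions $C=o(n^{4/(5+4\alpha)})$, $C=o(N^{4/5})$ and $n=o(m^*)$ are equivalent.

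If they hold, Lemma A.7 with $m=n$ gives $d_{TV}(\widetilde P_n,P_1^{\otimes n})\to0$. By (23), the coordinate sum is even with $P_1^{\otimes n}$-probability $1/2+o(1)$. Lemma A.6 now gives $d_{TV}(P_n,P^{\rm even})\to0$.

Conversely, suppose $d_{TV}(P_n,P^{\rm even})\to0$, and take $m=\lfloor n/2\rfloor$. By (23), the law of the first $m$ coordinates under $P^{\rm even}$ is within $o(1)$ of $P_1^{\otimes m}$. The same is then true of $P_m$, and statement 2 gives $n=o(m^*)$. ∎
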